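# OPTIMALITY OF SPARSE REPRESENTATIONS FROM A SINGLE COEFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the recovery of a sparse signal from an underdetermined linear system by $\ell_1$ minimization. The main theorem of Malioutov, Çetin and Willsky guarantees recovery in any overcomplete basis of coherence $\mu$, provided the signal has fewer than $(1+1/\mu)/2$ nonzero entries. The standard proofs first verify an optimality criterion, such as the nullspace property or the existence of a dual certificate. We give a proof with no such intermediate step: in a minimal counterexample, the largest coefficient of the signal yields a contradiction after one inner product. The proof covers complex data, gives uniqueness, and reaches the sharp threshold. A small variation treats $\ell_p$ minimization for all $0\le p\le 1$.

## 1. INTRODUCTION

Let $\mathbf A\in\mathbb C^{M\times N}$ with $M<N$, and let $\mathbf y$ lie in the range of $\mathbf A$. Sparse representation seeks a solution of $\mathbf y=\mathbf A\mathbf x$ with as few nonzero entries as possible. Write $\|\mathbf x\|_p^p=\sum_j|x_j|^p$, with $0^0=0$, so that $\|\mathbf x\|_0^0$ counts these entries. The problem and its relaxations are

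$$\min\|\mathbf x\|_0^0\ \text{ subject to }\mathbf y=\mathbf A\mathbf x\qquad(\ell_0\text{ problem}),\tag{1}$$

$$\min\|\mathbf x\|_1\ \text{ subject to }\mathbf y=\mathbf A\mathbf x\qquad(\ell_1\text{ problem}),\tag{2}$$

$$\min\|\mathbf x\|_p^p\ \text{ subject to }\mathbf y=\mathbf A\mathbf x\qquad(\ell_p\text{ problem}).\tag{3}$$

Problem (2), known as basis pursuit [1], is convex, so it is useful to know when it solves (1).

Donoho and Huo [2] and Elad and Bruckstein [3] gave conditions for this when $\mathbf A$ is a pair of orthonormal bases. Our subject is the extension to general $\mathbf A$, which is Theorem 4 of Malioutov, Çetin and Willsky [4]. It was found independently by Donoho and Elad [5], Gribonval and Nielsen [6], and Fuchs [7]. The proofs in [4, 5, 6] show that a nonzero vector in the nullspace has less than half of its $\ell_1$ norm on any small set. Fuchs constructs a dual certificate, and Tropp [8] estimates a pseudoinverse. The shortest earlier proof we know is the nullspace argument of [6], which is also the route taken in the texts [9, 10].

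In this paper we compare two representations directly, at one coefficient. Section 2 fixes notation. Section 3 gives the proof and compares it with that of [6]. Section 4 adapts it to (1) and (3). The theorems themselves are known, and the contribution is the proof.

## 2. THE COHERENCE CONDITION

Assume that the columns $\mathbf a_1,\dots,\mathbf a_N$ of $\mathbf A$ have unit Euclidean norm, and let a prime denote conjugate transposition. The coherence, written $M(\mathbf A)$ in [4], is

$$\mu=\max_{i\ne j}|\mathbf a_i'\mathbf a_j|.$$

We use the sparsity condition $L<(1+1/\mu)/2$ in the equivalent form

$$(2L-1)\,\mu<1.\tag{4}$$

The inequality has to be strict [11]. The $2L$ unit vertices of a centered regular simplex in $\mathbb R^{2L-1}$ have $\mu=1/(2L-1)$ and sum to zero. The sum of $L$ of them therefore has a second representation, of equal cost in (1)–(3), as minus the sum of the others.

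## 3. EQUIVALENCE OF THE $\ell_0$ AND $\ell_1$ PROBLEMS

**Theorem 1 (Exactness of $\ell_1$ minimization)** *Assume (4). If*

$$\mathbf A\mathbf x=\mathbf A\mathbf z,\qquad\|\mathbf x\|_0^0\le L,\qquad\|\mathbf z\|_1\le\|\mathbf x\|_1,$$

*then $\mathbf z=\mathbf x$. In other words, any representation of $\mathbf y$ with at most $L$ nonzero entries is the unique solution of (2).*

**Proof.** Among all counterexamples $(\mathbf x,\mathbf z)$, take one in which $\mathbf z$ has the fewest nonzero entries. Let $x_k$ be an entry of $\mathbf x$ of largest modulus. It is nonzero, since $\mathbf x=\mathbf 0$ forces $\mathbf z=\mathbf 0$.

Subtracting $z_k$ from the $k$-th entry of both vectors gives a counterexample again: it lowers $\|\mathbf z\|_1$ by $|z_k|$, lowers $\|\mathbf x\|_1$ by at most $|z_k|$, and creates no new nonzero entry. By minimality, $z_k=0$.

Now multiply $\mathbf A\mathbf x=\mathbf A\mathbf z$ by $\mathbf a_k'$. Since $\|\mathbf z\|_1\le\|\mathbf x\|_1\le L|x_k|$, we reach the contradiction

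$$|x_k|=\Big|\sum_{j\ne k}(z_j-x_j)\,\mathbf a_k'\mathbf a_j\Big|\le\mu\big(\|\mathbf z\|_1+\|\mathbf x\|_1-|x_k|\big)\le(2L-1)\mu\,|x_k|<|x_k|.\quad\blacksquare\tag{5}$$

Taking $\mathbf x$ to be the solution of (1) gives Theorem 4 of [4] in full. The assumption made there that (1) has a unique solution is not needed.

For comparison, the nullspace proof has three steps. Let $\mathcal I$ be the support of $\mathbf x$, and let $\boldsymbol\delta\neq\mathbf 0$ satisfy $\mathbf A\boldsymbol\delta=\mathbf 0$.

1. For each $i$, multiply by $\mathbf a_i'$ to get $|\delta_i|\le\mu(\|\boldsymbol\delta\|_1-|\delta_i|)$, and rearrange to $|\delta_i|\le\frac{\mu}{1+\mu}\|\boldsymbol\delta\|_1$. This is Lemma 2 of [4].
2. Sum over $\mathcal I$ and use (4) to obtain the nullspace property $\sum_{i\in\mathcal I}|\delta_i|<\frac12\|\boldsymbol\delta\|_1$.
3. Split $\|\mathbf x+\boldsymbol\delta\|_1$ over $\mathcal I$ and its complement, apply the triangle inequality on $\mathcal I$, and recombine to get $\|\mathbf x+\boldsymbol\delta\|_1-\|\mathbf x\|_1\ge\|\boldsymbol\delta\|_1-2\sum_{i\in\mathcal I}|\delta_i|>0$.

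Our proof keeps the inner product of step 1, but needs it at only one index and without the rearrangement. Step 2 is replaced by the bound $\|\mathbf x\|_1\le L|x_k|$. The choice of a minimal counterexample reduces step 3 to the scalar inequality $|x_k-z_k|\ge|x_k|-|z_k|$ at the same index. No norm is split over a support set, and no general statement about the nullspace is proved. The threshold can also be read off directly: $x_k$ must be balanced by the rest of $\mathbf x$, of weight at most $(L-1)|x_k|$, and by $\mathbf z$, of weight at most $L|x_k|$. The earlier proof is already short, so the saving lies in structure more than in length.

The ingredients have precedents. Testing a linear relation at its largest coefficient is the classical argument behind Gershgorin's theorem. Donoho, Elad and Temlyakov [12] use the largest coefficient, with the same count $(L-1)+L$, to analyze orthogonal matching pursuit. Proofs for that algorithm also proceed by passing to a new problem of the same sparsity [8, 13]. Eydelzon [14] phrases the nullspace proof in terms of the largest entry of $\boldsymbol\delta$. Our subtraction, performed on the whole support at once, amounts to the usual reduction to the nullspace property [2, 6]. We have not seen the one-coefficient argument above used for $\ell_1$ minimization.

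## 4. EQUIVALENCE OF THE $\ell_0$ AND $\ell_p$ PROBLEMS

The subtraction uses only the triangle inequality, which $|\cdot|^p$ satisfies for $0\le p\le1$. It therefore applies to (3), both under (4) and under the separate $\ell_p$ condition of [4].

To state that condition, let $K$ be the largest integer such that every $K$ columns of $\mathbf A$ are linearly independent. Let $S$ be the minimum of the $(K+1)$-st largest modulus of an entry of $\boldsymbol\delta$, over all $\boldsymbol\delta$ with $\mathbf A\boldsymbol\delta=\mathbf 0$ and $\|\boldsymbol\delta\|_\infty=1$. Compactness and the definition of $K$ give $S>0$.

**Theorem 2 (Exactness of $\ell_p$ minimization)** *Let $0\le p\le1$. Assume either (a) condition (4), or (b) $L<S^p(K+1)/(1+S^p)$, in which case the columns need not be normalized. Then any representation of $\mathbf y$ with at most $L$ nonzero entries is the unique solution of (3).*

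**Proof.** Suppose there are pairs $\mathbf x\ne\mathbf z$ with $\mathbf A\mathbf x=\mathbf A\mathbf z$, $\|\mathbf x\|_0^0\le L$ and $\|\mathbf z\|_p^p\le\|\mathbf x\|_p^p$. Take one in which $\mathbf z$ has the fewest nonzero entries. Since $|x_k-z_k|^p\ge|x_k|^p-|z_k|^p$, the subtraction of Section 3 shows that $z_k=0$ whenever $x_k\ne0$. Scale the pair so that the largest modulus among the entries of both vectors is $1$. Then

$$\|\mathbf z\|_p^p\le\|\mathbf x\|_p^p\le L.\tag{6}$$

(a) Since $t\le t^p$ on $[0,1]$, (6) gives $\|\mathbf x\|_1+\|\mathbf z\|_1\le2L$. Choose $k$ such that one of $x_k,z_k$ has modulus $1$, so that the other is zero. Multiplying $\mathbf A\mathbf x=\mathbf A\mathbf z$ by $\mathbf a_k'$, as in (5), gives

$$1\le\mu\big(\|\mathbf x\|_1+\|\mathbf z\|_1-1\big)\le(2L-1)\mu,$$

contrary to (4).

(b) The vector $\mathbf z-\mathbf x$ lies in the nullspace and has $\ell_\infty$ norm $1$, so at least $K+1$ of its entries have modulus at least $S$. At most $L$ of these lie on the support of $\mathbf x$, and the rest are entries of $\mathbf z$. Hence $\|\mathbf z\|_p^p\ge(K+1-L)S^p$. By (b) this exceeds $L$, contrary to (6). ■

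Part (a) with $p=0$ is the $\ell_0$ uniqueness result of [4, Theorem 3]. For $0<p<1$ it is due to Gribonval and Nielsen [15]. Part (b) is [4, Theorem 5].

## 5. CONCLUSION

The coherence guarantee for basis pursuit follows from one subtraction and one inner product, both at the largest coefficient of a minimal counterexample. The same argument gives uniqueness of the sparsest representation and two known conditions for exact $\ell_p$ recovery.
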